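# A Three-Fifths Power Law for Making Noise Well-Clusterable by Metric Learning

Claude

*Autonomous unpublished manuscript*

The RSD of a partition is its minimum split divided by its maximum diameter, and data are well-clusterable when some partition has RSD greater than one. This paper asks how many instances of pure noise can be made well-clusterable by metric learning. The instances are Gaussian in dimension $d$, each cluster must hold a fixed fraction of them, and both the metric and the partition may depend on the data. Let $p=d^2$ for a full Mahalanobis matrix and $p=d$ for a diagonal one. First, we show that for two clusters the threshold is $p^{3/5}$ up to logarithmic factors, that is, $d^{6/5}$ and $d^{3/5}$, respectively. Second, we show that for three or more clusters it drops to $p^{1/2}$. Below the thresholds, the metric is given explicitly. Above them, every metric and every balanced partition have RSD less than one.

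## 1. Introduction

A partition is particularly convincing when every distance within a cluster is smaller than every distance between clusters. This means that the ratio of split to diameter (RSD), also known as Dunn's index [1], exceeds one. Such a partition can be found efficiently [2]. Yang et al. [3] showed that Gonzalez's algorithm [4] finds it in linear time. Since real data rarely have this property, they proposed to learn a metric that maximizes the RSD of the labeled instances, using a semidefinite program for a full matrix and a linear program for a diagonal matrix. They remarked that both models become overconstrained unless the labeled sets are small.

So, a natural problem arises: if the data have no clusters at all, for how many instances can a learned metric still make them well-clusterable? The answer bounds the number of such instances that the two models can separate, even with the most favorable labels. It also tells us when well-clusterability under a learned metric is evidence of structure.

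The closest earlier work concerns projection pursuit. Diaconis and Freedman [5], Bickel et al. [6], and Montanari and Zhou [7] studied the shapes obtained by projecting $n$ Gaussian instances from dimension $d$ to a fixed dimension. All such projections are nearly Gaussian when $n/d$ is large. These results do not cover metrics of growing rank. Sample complexity bounds for metric learning [8] allow any rank, but they control an average loss, whereas the RSD depends on the extreme pairs. Ellipsoid fitting imposes one constraint per Gaussian instance on a positive semidefinite matrix, and its threshold $d^2/4$ was established recently [9–11]. Our problem has a constraint for each pair, and the directions of the inequalities are chosen after seeing the data.

With about $p$ unknowns and $n^2$ constraints, one expects the threshold $n\approx\sqrt p$. For a full matrix this agrees with the scale $n\approx d$ of projection pursuit. In this paper, we show that the expectation is right for three or more clusters and wrong for two (Table 1).

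Table 1: The threshold number of instances, up to logarithmic factors.

| Model | Two clusters | Three or more clusters |
|---|---|---|
| Full matrix | $d^{6/5}$ | $d$ |
| Diagonal matrix | $d^{3/5}$ | $d^{1/2}$ |

Our construction adapts the identity perturbation used in ellipsoid fitting [12], together with a correction of small margins in the spirit of Kim and Roche [13]. The impossibility proof uses the reduced convex hulls of support vector machines [14].

Section 2 fixes the notations and the standard tools. Section 3 constructs the metrics, Section 4 proves the matching impossibility results, and Section 5 concludes.

## 2. Notations and Preliminary

The following notations are used throughout.

- $X=\{x_1,\dots,x_n\}$: independent instances from the standard Gaussian measure $\gamma$ on $\mathbb R^d$. Their empirical measure is $\gamma_n$.
- $\|A\|$, $\|A\|_F$: the operator and Frobenius norms. Also, $\|x\|_M^2=x^TMx$.
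- $b$: the block size, equal to $d$ in the full model and $1$ in the diagonal model.
- $p=bd$, $\ \ell=\ln d$, $\ \delta=1/(\ell\sqrt d)$.

All limits are taken as $d\to\infty$, and "whp" means with probability tending to one.

**Definition 1.** In the *full model*, all positive semidefinite matrices and all unit vectors are *admissible*. In the *diagonal model*, the nonnegative diagonal matrices and the signed coordinate vectors are admissible.

In both models, an admissible matrix has an orthonormal basis of admissible eigenvectors.

**Definition 2.** For a partition $P=\{C_1,\dots,C_k\}$ of $X$, the *split* $s_M(P)$ is the least value of $\|x-y\|_M$ over pairs in different clusters. The *diameter* $D_M(P)$ is the largest value over pairs in the same cluster. The partition is *$\beta$-balanced* if $|C_i|\ge\beta n$ for all $i$.

The numbers $k$ and $\beta>0$ are fixed, and implied constants may depend on them. Some balance is needed: for $n$ polynomial in $d$, the matrix $x_1x_1^T$ whp separates $x_1$ from the rest with RSD tending to infinity. By a change of variables, the thresholds apply to every nondegenerate Gaussian in the full model, and to those with independent coordinates in the diagonal model.

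We use the following known facts.

**(F1)** For a standard Gaussian vector $g$ and a symmetric matrix $A$, we have $|g^TAg-\operatorname{tr}A|=O(\|A\|_F\sqrt t+\|A\|t)$ with probability at least $1-2e^{-t}$ [15]. If $A\succeq0$, then $g^TAg\ge\operatorname{tr}A-2\|A\|_F\sqrt t$ with probability at least $1-e^{-t}$ [16].

**(F2)** If $Z$ is a polynomial of degree at most four in Gaussian variables and $t\ge2$, then $|Z-\mathbb EZ|\le et^2\sqrt{\operatorname{Var}Z}$ with probability at least $1-e^{-t}$. This follows from hypercontractivity [17].

**(F3)** For $r\le m$ independent uniform unit vectors $v_i\in\mathbb R^m$, we have $\|\sum v_iv_i^T\|=O(1+t/m)$ with probability at least $1-2e^{-t}$ [15, Theorem 4.6.1].

**(F4)** Suppose that a family of sets cuts at most $S$ subsets out of any $2n$ points. With probability at least $1-8Se^{-n\theta/8}$, every member $Q$ satisfies
$$|\gamma_n(Q)-\gamma(Q)|\le\sqrt\theta,\qquad \gamma(Q)\le2\gamma_n(Q)+\theta.\tag{1}$$
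These are the additive and relative Vapnik–Chervonenkis inequalities [18].

**(F5)** Let $\pi$ be $\gamma$, or $\gamma$ conditioned on a halfspace, and let $\Phi$ be the normal distribution function. If $Q'$ contains the open $\rho$-neighborhood of $Q$, then $\Phi^{-1}(\pi(Q'))\ge\Phi^{-1}(\pi(Q))+\rho$ [19].

## 3. A Few Instances: Construct the Metric Explicitly

In Section 3.1, we show how to prescribe small changes in the inner products of the instances. We apply this to two clusters in Section 3.2 and to more clusters in Section 3.3.

### 3.1. Prescribing the Inner Products

Divide the coordinates into $d/b$ blocks of size $b$, and let $X_f$ be the $n\times b$ data matrix of block $f$. For a symmetric $n\times n$ matrix $R$, let $M(R)$ be the block diagonal matrix with blocks
$$\frac1d\Big(I+\frac{A_f}{b+1}\Big),\qquad A_f=X_f^TRX_f-(\operatorname{tr}R)I.\tag{2}$$

**Lemma 3.** *Let $n\le d^2$, and let $R$ be fixed with $\|R\|\le\ell^{-2}$ and $\|R\|_F\le\ell^{-2}\sqrt b$. Whp, uniformly in the choice of $R$, the matrix $M(R)$ is admissible and*
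$$x_i^TM(R)x_j=\mathbf 1_{i=j}+R_{ij}+O(\ell^2/\sqrt d)\quad\text{for all } i,j.\tag{3}$$

*Proof.* (a) Admissibility. For a unit vector $v\in\mathbb R^b$, the vector $X_fv$ is standard Gaussian. Apply (F1) with $t=3b+2\ell$ to every block and every $v$ in a $1/4$-net of size at most $9^b$. Whp, all blocks satisfy $\|A_f\|=O(\ell^{-2}(b+\ell))=o(b)$. Hence $M(R)\succeq0$.

(b) The mean. Put $S=X_fX_f^T$. Since $\mathbb E[gg^TRgg^T]=2R+(\operatorname{tr}R)I$, we have
$$\mathbb E[SRS-(\operatorname{tr}R)S]=b(b+1)R.$$
So the left side of (3) has mean $\mathbf 1_{i=j}+R_{ij}$.

(c) The variance. Denote the rows of $X_f$ by $g_1,\dots,g_n$. Then
$$g_i^TA_fg_j=\sum_{i',j'}R_{i'j'}\big(\langle g_i,g_{i'}\rangle\langle g_{j'},g_j\rangle-\mathbf 1_{i'=j'}\langle g_i,g_j\rangle\big).$$
We group the terms by how many of $i',j'$ lie in $\{i,j\}$.

- If neither does, the terms sum to $g_i^TAg_j$, where $A$ is independent of $g_i,g_j$ and has centered entries of variance at most $2\|R\|_F^2$. The second moment is $O(b^2\|R\|_F^2)=O(b^3)$.
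- If exactly one does, the terms form at most four expressions of the type $\langle g_i,g_{i'}\rangle\langle g,g_j\rangle$. Here $g$ is a centered Gaussian vector, independent of $g_i,g_j$, with covariance at most $\|R\|^2I$. Each expression has second moment $O(b^3)$.
- If both do, there are $O(1)$ terms with bounded coefficients, each an inner product or a product of two inner products of $g_i,g_j$. The expected squared gradient of each is $O(b^3)$. So is its variance, by the Gaussian Poincaré inequality.

Also $\operatorname{Var}\langle g_i,g_j\rangle=O(b)$. Thus each block contributes variance $O(b/d^2)$ to the left side of (3), and the total is $O(1/d)$. Now (F2) with $t=5\ell$ and a union bound give (3). □

### 3.2. Two Clusters

We cut the data by the sign of the first coordinate. Giving this coordinate a large weight does not suffice, because it also stretches each cluster. Algorithm 1 uses other coordinates to cancel the stretching and to repair the pairs near the cut.

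> **Algorithm 1:** The metric for two clusters.
>
> **Input:** The data $X$, with $n=\lfloor p^{3/5}\ell^{-8}\rfloor$.
> **Output:** A matrix $M$.
>
> 1. Let $y$ be the first coordinate of $x$. Let $x'$ and $x''$ be two disjoint groups of $d'=\lfloor(d-1)/2\rfloor$ other coordinates.
> 2. Set $\varepsilon_i\leftarrow\operatorname{sign}y_i$, $\ a\leftarrow\ell^{-4}\sqrt{b/n}$, $\ \lambda\leftarrow\ell^3/\sqrt d$, and $\kappa\leftarrow\sqrt{\lambda/a}$.
> 3. In the full model, set $W\leftarrow0$, $\ T\leftarrow\{i:|y_i|\le2\kappa\}$, and $t(x)\leftarrow y+\frac{2\kappa}{d'}\sum_{i\in T}\varepsilon_i\langle x_i',x'\rangle$.
> 4. In the diagonal model, set $t(x)\leftarrow y$. Set $W_{ij}\leftarrow\lambda\varepsilon_i\varepsilon_j$ if $i\ne j$ and $|y_iy_j|<\kappa^2$, and $W_{ij}\leftarrow0$ otherwise.
> 5. Set $R\leftarrow W-a\operatorname{diag}(t(x_i)^2)$. Compute $M(R)$ by (2) from $x_1'',\dots,x_n''\in\mathbb R^{d'}$.
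> 6. **return** the matrix $M$ with $\|x\|_M^2=a\,t(x)^2+\|x''\|_{M(R)}^2$.

**Theorem 4.** *Let $n\to\infty$ with $n\le p^{3/5}\ell^{-8}$, and let $P$ divide $X$ by the sign of the first coordinate. Whp, both clusters have $(1/2+o(1))n$ instances, and $s_M(P)>D_M(P)$ for some admissible $M$.*

*Proof.* The claim on sizes is the law of large numbers. For the other claim, we may append independent Gaussian instances, so assume that $n=\lfloor p^{3/5}\ell^{-8}\rfloor$. Then $n\ge b$, $\kappa\to0$, and
$$n^2\kappa^2=\ell^7n^{5/2}p^{-1/2}\le p\,\ell^{-13}.\tag{4}$$
Write $t_i=t(x_i)$. We first show that whp $\max t_i^2=O(\ell)$, $\|W\|_F=o(\ell^{-2})$, and
$$\varepsilon_i\varepsilon_j(at_it_j+W_{ij})\ge\lambda\quad\text{for all } i\ne j.\tag{5}$$

(a) The case of full matrix. By (4), $\mathbb E|T|=O(d\ell^{-13/2})$, so whp $|T|\le d/\ell^2$. Given the first coordinates and $x_j'$, the sum of $\varepsilon_i\langle x_i',x_j'\rangle$ over $i\in T\setminus\{j\}$ is centered Gaussian with variance at most $|T|\|x_j'\|^2$. Whp, all these sums are $O(d/\sqrt\ell)$, and all $\|x_j'\|^2$ are $(1+o(1))d'$. Hence, uniformly in $j$,
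$$t_j=y_j+2\kappa(\varepsilon_j\mathbf 1_{j\in T}+o(1)).$$
This gives $\varepsilon_jt_j\ge\kappa$, and thus (5). The bound on $t_j^2$ follows from $\max y_j^2=O(\ell)$, which holds whp.

(b) The case of diagonal matrix. Here $t_i=y_i$, and (5) holds by the definition of $W$. For $i\ne j$,
$$\Pr(|y_iy_j|<\kappa^2)\le\mathbb E\min(1,\kappa^2/|y_i|)=O(\kappa^2\ell).$$
So $\mathbb E\|W\|_F^2=O(\lambda^2n^2\kappa^2\ell)=O(\ell^{-6})$ by (4), and Markov's inequality applies.

In both cases, $\|R\|=o(\ell^{-2})$ and $\|R\|_F=o(\ell^{-2}\sqrt b)$. Since $R$ is independent of the $x_i''$, Lemma 3 applies in dimension $d'$. Thus whp $M$ is admissible and, for $i\ne j$,
$$\begin{aligned}\|x_i-x_j\|_M^2&=a(t_i-t_j)^2+(1-at_i^2)+(1-at_j^2)-2W_{ij}+o(\lambda)\\&=2-2(at_it_j+W_{ij})+o(\lambda).\end{aligned}$$
By (5), this is at most $2-\lambda$ within a cluster and at least $2+\lambda$ between the clusters. □

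By [3, Theorem 7], Gonzalez's algorithm with this metric returns exactly this artificial partition.

### 3.3. More Clusters

**Theorem 5.** *Let $n\le p^{1/2}\ell^{-5}$, and prescribe any partition $P$ of the indices into at least two clusters. Whp, $s_M(P)>D_M(P)$ for some admissible $M$.*

*Proof.* In the full model the instances are linearly independent. So some linear map $L$ collapses the clusters to distinct points, and we take $M=L^TL$.

In the diagonal model, let $R_{ij}=\ell^3/\sqrt d$ for distinct $i,j$ in the same cluster, and $R_{ij}=0$ otherwise. Then $\|R\|_F\le\ell^{-2}$. By Lemma 3, the squared distances under $M(R)$ are $2-2R_{ij}+O(\ell^2/\sqrt d)$. □

## 4. Many Instances: No Metric Exists

Now we show that these constructions cannot be improved by more than logarithmic factors. In Sections 4.1–4.3, we assume that $\sqrt p\,\ell^6\le n\le d^2$ and put
$$N=\lceil\sqrt p\,\ell^5\rceil,\qquad\theta=N/n=O(1/\ell),\qquad\omega=\sqrt{b\ell/n}.$$

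### 4.1. The Properties of the Sample

The following properties refer to no partition and to no particular metric.

**Lemma 6.** *Whp, all of the following hold.*

*(a) For all $i,j$, we have $\langle x_i,x_j\rangle=d\,\mathbf 1_{i=j}+O(\sqrt{d\ell})$.*

*(b) The inequalities (1) hold for every Boolean combination of at most $k^2$ halfspaces whose normals each have at most $\sqrt p\,\ell^3$ nonzero coordinates.*

*(c) For every admissible $A$, the centroid $m$ of any $N$ instances satisfies $\|m\|_A^2=O\big(\ell(\|A\|+\operatorname{tr}A/N)\big)$.*

*(d) For admissible $u,v$, put $h_i=\cos\langle u,x_i\rangle-\frac1n\sum_j\cos\langle u,x_j\rangle$. Then*
$$\frac1n\sum_ih_i\langle v,x_i\rangle=O(\omega),\qquad\frac1n\sum_ih_i\langle v,x_i\rangle^2=-e^{-1/2}\langle u,v\rangle^2+O(\omega).$$

*(e) In the diagonal model, take any $N$ instances, and let $Y_f\in\mathbb R^N$ list their $f$th coordinates after centering. Put $\zeta_f=d-\sum_{g\ne f}\langle Y_f,Y_g\rangle^2/\|Y_f\|^2$. For $r\le\sqrt d$, the $r$th largest $\zeta_f$ is at most $O(\ell\sqrt{dN/r})$.*

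*Proof.* There are at most $e^{2N\ell}$ sets of $N$ instances.

(a) This follows from (F1).

(b) Halfspaces with $r$-sparse normals, $r\le d$, cut at most $d^r(2n+1)^{r+1}$ subsets out of $2n$ points. So (F4) applies with $\ln S=O(\sqrt p\,\ell^4)=o(n\theta)$.

(c) For a fixed set, $g=\sqrt N\,m$ is standard Gaussian. In the full model, (F1) gives $\|g\|^2=O(N\ell)$ for all sets. In the diagonal model,
$$\mathbb E\exp\big((g_f^2-8\ell)_+/4\big)\le1+\sqrt2\,d^{-2}.$$
By Markov's inequality and a union bound, $\sum_f(g_f^2-8\ell)_+\le12N\ell$ for all sets. Then $\|g\|_A^2\le8\ell\operatorname{tr}A+12N\ell\|A\|$.

(d) The variables $\cos^i\langle u,x\rangle\cdot\langle v,x\rangle^j$, for $0\le i\le1$ and $0\le j\le2$, are uniformly subexponential. By Bernstein's inequality, their sample means are within $O(\omega)$ of their expectations for any fixed $e^{O(b\ell)}$ pairs $(u,v)$. This covers the diagonal model. In the full model, use a $d^{-3}$-net; by (a), the Lipschitz constants are $O(d^{3/2})$. Finally, the covariances of $\cos\langle u,x\rangle$ with $\langle v,x\rangle$ and $\langle v,x\rangle^2$ are $0$ and $-e^{-1/2}\langle u,v\rangle^2$.

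(e) Fix the instances and a set $F$ of $r\le\sqrt d$ coordinates. There are at most $e^{3N\ell}$ choices in all. The $Y_f$ are independent standard Gaussian vectors in a space of dimension $N-1$. The matrix $B=\sum_{f\in F}Y_fY_f^T/\|Y_f\|^2$ has trace $r$. By (F3) with $t=4N\ell$, we have $\|B\|=O(\ell)$, so $\|B\|_F^2=O(r\ell)$. Conditionally on $B$, the lower bound in (F1) with the same $t$ gives
$$\sum_{f\in F}\zeta_f\le dr-\sum_{g\notin F}Y_g^TBY_g\le r^2+O(\ell\sqrt{rdN}).$$
Since $r^2\le\sqrt{rdN}$, the claim follows by a union bound and division by $r$. □

The rest of the argument is deterministic. Until the end of Section 4.3, assume that these properties hold, that $P$ is $\beta$-balanced with $k\ge2$ clusters, and that an admissible $M\ne0$ satisfies
$$s_M(P)^2\ge(1-\delta)D_M(P)^2.\tag{6}$$

By Lemma 6(b),
$$\text{a slab of width }\beta/2\text{ with admissible normal has at most }\beta n/2\text{ instances.}\tag{7}$$
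So each cluster has variance at least $\beta^2/32$ in every admissible direction. Summing over the eigenvectors of $M$ gives $\operatorname{tr}M=O(D_M(P)^2)$. In particular, the diameter is positive, and we scale $M$ so that
$$D_M(P)=1,\qquad\sigma^2:=\|M\|\le\operatorname{tr}M=O(1).$$
Let $u$ be an admissible eigenvector of $M$ for the eigenvalue $\sigma^2$.

### 4.2. The Defect of a Weighting

**Definition 7.** A *weighting* is a probability vector $w$ supported in one cluster, with all entries at most $1/(2N)$. Its *mean* and *defect* are
$$m(w)=\sum_iw_ix_i,\qquad\Delta(w)=1-\sum_{i,j}w_iw_j\|x_i-x_j\|_M^2\ge0.$$

A weighting is a mixture of uniform distributions on $N$ instances. By convexity, Lemma 6(c) applies to its mean.

For two weightings with means $m,m'$ and defects $\Delta,\Delta'$, expanding the squares gives
$$\sum_{i,j}w_iw_j'\|x_i-x_j\|_M^2=\|m-m'\|_M^2+1-\tfrac12(\Delta+\Delta').$$
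Consequently,
$$\|m-m'\|_M^2\le\tfrac12(\Delta+\Delta')\quad\text{in the same cluster,}\tag{8}$$
$$\|m-m'\|_M^2\ge\tfrac12(\Delta+\Delta')-\delta\quad\text{in different clusters.}\tag{9}$$

Jung's theorem gives $\Delta\ge1/(d+1)$ for arbitrary data. Gaussian data satisfy a much stronger bound, because no admissible metric brings $N$ of the instances very close to a regular simplex.

**Lemma 8.** *There is a constant $c>0$ such that every weighting has $\Delta(w)\ge c/\sqrt{d\ell}=c\,\delta\sqrt\ell$.*

*Proof.* On the support of $w$, put $H_{ij}=1-\|x_i-x_j\|_M^2\in[0,1]$ for $i\ne j$, and $H_{ii}=0$. Draw $N$ instances without replacement, with probabilities proportional to $w$. The remaining mass is always at least $1/2$, so two given draws yield $i$ and $j$ with probability at most $4w_iw_j$. Hence some set of $N$ instances has
$$\eta:=N^{-2}\sum_{i,j}H_{ij}\le4\Delta(w).$$
We restrict all matrices to this set. We may assume that $\eta\le d^{-1/2}$, since otherwise the lemma holds.

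Let $\Pi=I-\mathbf 1\mathbf 1^T/N$, let $Y$ be the centered $N\times d$ data matrix, and let $G=YMY^T$. The matrix of squared distances is $\mathbf 1\mathbf 1^T-I-H$, so $G=\frac12\Pi(I+H)\Pi$. It follows that
$$\operatorname{tr}G=\tfrac12(N-1-N\eta)\in[N/4,N/2],\qquad\|G\|_F^2\le N+N^2\eta\le2N^2/\sqrt d.\tag{10}$$

Put $\Gamma_{ij}=\langle x_i,x_j\rangle-d\,\mathbf 1_{i=j}$. By Lemma 6(a), the entries of $\Pi\Gamma\Pi$ are $O(\sqrt{d\ell})$. Therefore
$$\operatorname{tr}(\Gamma G)\le O(\sqrt{d\ell})\,(N+N^2\eta).\tag{11}$$
On the other hand, $\Pi\Gamma\Pi=YY^T-d\Pi$, so
$$\operatorname{tr}(\Gamma G)=\operatorname{tr}\big(M(Y^TY)^2\big)-d\operatorname{tr}G.\tag{12}$$
We show that (12) is at least a positive constant times $N^2$. Since $1/N=o(1/\sqrt{d\ell})$, the lemma then follows from (11).

(a) The case of full matrix. By the Cauchy–Schwarz inequality, the first term of (12) is at least $(\operatorname{tr}G)^2/\operatorname{tr}M$, which is at least a positive constant times $N^2$. The second term is $O(dN)=o(N^2)$.

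(b) The case of diagonal matrix. Put $a_f=M_{ff}\|Y_f\|^2$. Then (12) equals
$$\sum_fM_{ff}\|Y_f\|^4-\sum_fa_f\zeta_f.$$
The first sum is again at least $(\operatorname{tr}G)^2/\operatorname{tr}M$. For the second, note that $\sum a_f=\operatorname{tr}G$ and $\sum a_f^2\le\|G\|_F^2$. Apply the Cauchy–Schwarz inequality to the positive parts of the $\lfloor\sqrt d\rfloor$ largest $\zeta_f$, and bound each remaining $\zeta_f$ by the last of these. By Lemma 6(e) and (10),
$$\sum_fa_f\zeta_f\le O\big(Nd^{-1/4}\cdot\ell^{3/2}\sqrt{dN}\big)+O\big(N\cdot\ell d^{1/4}\sqrt N\big)=O(N^2/\ell).\qquad\square$$

### 4.3. The Contacts between Clusters

Noise has no wide gaps, so some clusters must nearly touch.

**Lemma 9.** *Let $\Omega$ be $\mathbb R^d$ or a halfspace with admissible normal. Divide the clusters into two groups, and suppose that each group has at least $\beta n/4$ instances in $\Omega$. Then there are weightings $w,w'$ supported in $\Omega$, one from each group, with*
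$$\|m(w)-m(w')\|_M^2+\Delta(w)+\Delta(w')=O(\sigma^2\theta^2).\tag{13}$$
*Moreover,*
$$1/\sqrt{d\ell}=O(\sigma^2\theta^2).\tag{14}$$

We call such a pair $w,w'$ a *contact*.

*Proof.* In the full model, let $U=\mathbb R^d$. In the diagonal model, let $U$ be spanned by the coordinates with $M_{ff}>\delta/\ell$; there are $O(\ell^2\sqrt d)$ of them. Thus Lemma 6(b) applies to normals in $U$. Let $x_U$ denote the projection of $x$ onto $U$. Applying Lemma 6(c) to the part of $M$ on $U^\perp$, we obtain for the means of any two weightings
$$\|m-m'\|_M^2\le\sigma^2\|m_U-m'_U\|^2+O(\delta).\tag{15}$$

Ignore the clusters with fewer than $2N$ instances in $\Omega$; each group retains a cluster. For every remaining $C_i$, let $K_i$ be the compact convex set of the points $m(w)_U$, where $w$ is a weighting supported in $C_i\cap\Omega$. Below, $i$ ranges over the first group and $j$ over the second. Let $\rho=\min_{i,j}\operatorname{dist}(K_i,K_j)$. We claim that $\rho=O(\theta)$.

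Suppose that $\rho>0$. There are unit vectors $v_{ij}\in U$ and numbers $t_{ij}$ such that $\langle v_{ij},\cdot\rangle$ is at most $t_{ij}$ on $K_i$ and at least $t_{ij}+\rho$ on $K_j$. Fewer than $2N$ instances of $C_i\cap\Omega$ violate the first inequality, since otherwise $2N$ of them would give a violating point of $K_i$. The same holds for $C_j\cap\Omega$ and the second inequality. Put
$$Q=\bigcup_i\bigcap_j\{x:\langle v_{ij},x\rangle\le t_{ij}\},\qquad Q'=\bigcup_i\bigcap_j\{x:\langle v_{ij},x\rangle<t_{ij}+\rho\}.$$
Within $\Omega$, with $O(N)$ exceptions, the first group lies in $Q$ and the second lies outside $Q'$. By Lemma 6(b),
$$\gamma(\Omega\cap Q)\ge\beta/8,\qquad\gamma(\Omega\setminus Q')\ge\beta/8,\qquad\gamma\big(\Omega\cap(Q'\setminus Q)\big)=O(\theta).$$
Let $\pi=\gamma(\cdot\mid\Omega)$. Then $\pi(Q)$ and $\pi(Q')$ lie in $[\beta/8,1-\beta/8]$ and differ by $O(\theta)$. Since $Q'$ contains the open $\rho$-neighborhood of $Q$, (F5) proves the claim.

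Take weightings attaining $\rho$. Lemma 8, (9), and (15) give
$$c\,\delta\sqrt\ell\le\tfrac12(\Delta+\Delta')\le\|m-m'\|_M^2+\delta\le O(\sigma^2\theta^2)+O(\delta).$$
As $\ell\to\infty$, the last term is absorbed by the first expression. This proves (14), and then (13). □

Inequality (14) forces $M$ to have a large eigenvalue. For two clusters there is an opposite bound, because a contact forces the instances to lie, on average, near one ellipsoid.

**Lemma 10.** *If $k=2$, then $\sigma^2=O(\ell\sqrt{b/n})$.*

*Proof.* Take a contact $w,w'$ in $\Omega=\mathbb R^d$, with $w$ on $C_1$ and $w'$ on $C_2$. Denote the means by $m,m'$, and put
$$\varphi(x)=\|x-m\|_M^2-\tfrac12,\qquad\varphi'(x)=\|x-m'\|_M^2-\tfrac12.$$
For $x\in C_1$, averaging the squared distances from $x$ over $w$ and over $w'$ gives $\varphi(x)\le\Delta(w)/2$ and $\varphi'(x)\ge-\delta$. Similarly, for $x\in C_2$ we have $\varphi'(x)\le\Delta(w')/2$ and $\varphi(x)\ge-\delta$.

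By (14), $1/N\le\delta=O(\sigma^2\theta^2)$. So Lemma 6(c) bounds the $M$-norm of the mean of every weighting by $O(\sigma\sqrt\ell)$. Hence, for any weighting $\nu$,
$$\sum_i\nu_i\big(\varphi'(x_i)-\varphi(x_i)\big)=\big(2m(\nu)-m-m'\big)^TM(m-m')=O(\sigma^2\theta\sqrt\ell)=o(\sigma^2).$$
Together with the preceding inequalities and (13), this shows that $\sum_i\nu_i\varphi(x_i)=o(\sigma^2)$, uniformly in $\nu$.

Any coefficients in $[1,5]$, restricted to a cluster and normalized, form a weighting. Take $h_i$ from Lemma 6(d) for the eigenvector $u$. Using the coefficients $3+h_i$ and $3$, and subtracting, we get
$$\frac1n\sum_ih_i\varphi(x_i)=o(\sigma^2).$$

Now put $\xi=\frac1n\sum_ih_ix_i$, and apply Lemma 6(d) to each vector of an admissible eigenbasis of $M$. Since $\operatorname{tr}M=O(1)$, we have $\|\xi\|_M=O(\omega)$. Since also $\sum_ih_i=0$,
$$\frac1n\sum_ih_i\varphi(x_i)=\frac1n\sum_ih_i\|x_i\|_M^2-2m^TM\xi=-e^{-1/2}\sigma^2+O(\omega\sqrt\ell).$$
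Comparing the last two displays gives $\sigma^2=O(\omega\sqrt\ell)$. □

### 4.4. The Thresholds

**Theorem 11.** *Suppose that either (a) $k=2$ and $n\ge p^{3/5}\ell^5$, or (b) $k\ge3$ and $n\ge p^{1/2}\ell^6$. Whp, every $\beta$-balanced partition $P$ into $k$ clusters and every admissible $M\ne0$ satisfy*
$$s_M(P)^2<\Big(1-\frac1{\sqrt d\,\ln d}\Big)D_M(P)^2.$$

*Proof.* First let $n=n_0$, the least integer allowed in the statement. Then Sections 4.1–4.3 apply. Assume that the properties in Lemma 6 hold and that some $P$ and $M$ satisfy (6).

(a) By (14) and Lemma 10,
$$\frac1{\sqrt{d\ell}}=O\Big(\ell\sqrt{\frac bn}\cdot\frac{p\,\ell^{10}}{n^2}\Big).$$
Since $bd=p$, this gives $n^{5/2}=O(p^{3/2}\ell^{23/2})$. Thus $n=O(p^{3/5}\ell^{23/5})$, a contradiction.

(b) Call $\langle u,m(w)\rangle$ the *level* of a weighting $w$. Two levels differ by at most $\|m-m'\|_M/\sigma$. By (13), the two members of a contact have levels within $O(\theta)$. By (8) and (13), so do any two members of contacts that lie in the same cluster.

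Lemma 9 with $\Omega=\mathbb R^d$ gives a contact across every division of the clusters into two nonempty groups. So the graph that joins clusters by their contacts is connected. Therefore the members of all contacts, for all choices of $\Omega$, have levels within $O(\theta)$ of a single number $t$.

Consider the halfspaces $\Omega_\pm=\{x:\pm(\langle u,x\rangle-t)\ge\beta/4\}$. Since $\theta\to0$, neither supports a contact. By Lemma 9, at most one cluster has $\beta n/4$ or more instances in $\Omega_+$, and likewise in $\Omega_-$. As $k\ge3$, some cluster has fewer than $\beta n/4$ instances in each halfspace. By (7), it has at most $\beta n/2$ between them. This contradicts balance.

Finally, let $n>n_0$. Call a set of $n_0$ instances *bad* if it has a $\beta/2$-balanced partition into $k$ clusters satisfying (6) for some admissible $M\ne0$. By the case just proved, the expected fraction of bad sets is $o(1)$. So whp fewer than half of the sets are bad.

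Suppose that $X$ has a $\beta$-balanced partition satisfying (6). By Chebyshev's inequality, its restriction to a uniformly random set of $n_0$ instances is $\beta/2$-balanced with probability $1-o(1)$. Restriction neither decreases the split nor increases the diameter. So almost all the sets are bad, a contradiction. □

For $n\le d^2$, the deficit in Theorem 11 is also optimal up to logarithmic factors. Indeed, by Lemma 6(a), the Euclidean metric gives every balanced partition an RSD of at least $1-O(\sqrt{\ell/d})$.

## 5. Conclusion

In this paper, we determined, up to logarithmic factors, how much Gaussian noise the full and diagonal models of [3] can make well-clusterable. Both obey the same law: $p^{3/5}$ instances for two balanced clusters, and $p^{1/2}$ for three or more. Between these sizes, the mere existence of a metric with two well-separated clusters does not distinguish the data from noise, whereas three such clusters do.

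The results are asymptotic, and we have not optimized the logarithms, which dominate in moderate dimensions. Their correct powers remain open. It is also open whether the same law holds for block sizes between $1$ and $d$, and for non-Gaussian noise.
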